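# A sharp lower bound on the cost of computing the optical absorption spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the worst-case number of matrix–vector products that a deterministic algorithm needs to approximate the absorption spectrum of a definite Bethe–Salpeter Hamiltonian on a frequency window. The window extends well above the lower spectral bound and ends well below the upper one. The broadening is Lorentzian or Gaussian and narrow compared with the window, and the tolerance is below an absolute constant. The optimal order is attained by the better of the structure preserving Lanczos algorithm and an inner–outer iteration. Our main contribution is the lower bound, which shows that the logarithmic overhead of the inner solves cannot be removed. Until the Lanczos algorithm takes over, the cost grows like $R\log R$ in the resolution $R$, even at a fixed tolerance. For polynomially small tolerances the bound also holds for randomized algorithms.

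## 1 Introduction

The absorption of light by a molecule or a solid is governed by electron–hole excitations, which are described by the Bethe–Salpeter equation (BSE). Discretization leads to a Bethe–Salpeter Hamiltonian (BSH) matrix

$$
H=C_n\Omega,\qquad C_n=\begin{bmatrix}I_n&0\\0&-I_n\end{bmatrix},\qquad \Omega=\begin{bmatrix}A&B\\ \overline B&\overline A\end{bmatrix}=\Omega^{\mathsf H}.
$$

We assume that $aI\preceq\Omega\preceq bI$ with $a>0$, and write $\kappa=b/a$. The eigenvalues of $H$ are then $\pm\lambda_j$ with $\lambda_j\in[a,b]$. An optical transition vector $d$ assigns to them oscillator strengths $\tau_j^2$, and the broadened absorption spectrum is

$$
\epsilon_\sigma(\omega)=\sum_{j=1}^n\tau_j^2\,[g_\sigma(\omega-\lambda_j)-g_\sigma(\omega+\lambda_j)].
$$

Here $g_\sigma(\omega)$ is the Lorentzian $\sigma/(\pi(\omega^2+\sigma^2))$ or the Gaussian $e^{-\omega^2/(2\sigma^2)}/(\sqrt{2\pi}\sigma)$. Often the spectrum is needed only on a window $[0,W]$ with $W\ll b$.

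Two families of iterative methods are in use. The first consists of structure preserving Lanczos algorithms, developed by Shao, da Jornada, Lin, Yang, Deslippe, and Louie [1] following [2, 3]. They treat all frequencies with one Krylov subspace, and in [1] they are accelerated by generalized averaged Gauss quadrature. The second family builds a rational approximation from solutions of shifted linear systems [4, 5]. Its outer iteration is adapted to the window, but each outer step pays for an inner solve. It is natural to ask how far the Lanczos algorithm can be improved, and whether relaxed inner tolerances [6], recycled subspaces, or any other device can combine the advantages of both families.

In this paper we answer both questions in the matrix–vector product model. Let $\eta$ be the admissible $L^1$ error on the window, relative to the total oscillator strength, and set

$$
L=\log(1/\eta),\qquad T=\begin{cases}L/\sigma&\text{(Lorentzian)},\\ \sqrt L/\sigma&\text{(Gaussian)}.\end{cases}
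$$

Throughout we assume, for a sufficiently large absolute constant $C_0$, that

$$
C_0a\le W\le b/C_0,\qquad L\ge C_0,\qquad WT\ge20L. \tag{1}
$$

The last condition says that the line shape is narrower than the window. We prove that the worst-case number of products required by a deterministic algorithm is, up to absolute constants,

$$
Q_*=T\,\min\Big\{b,\ \sqrt\kappa\,W\log\frac{WT}{\eta}\Big\}. \tag{2}
$$

The same holds for randomized algorithms if $\eta\le(bT)^{-C_0}$. With the resolution $R=W/\sigma$, formula (2) has the following consequences under (1).

- At a fixed tolerance the deterministic cost is of order $\sqrt\kappa\,R\log R$, as long as $\log R\le\sqrt{ab}/W$.
- For $\log R\le L\le\sqrt{ab}/W$ it grows like $L^2$ for Lorentzian broadening and like $L^{3/2}$ for Gaussian broadening.
- The order $bT$ attained by the algorithm of [1] is optimal precisely when $\log(WT/\eta)\gtrsim\sqrt{ab}/W$. In that range no quadrature rule or other deterministic acceleration gains more than a constant factor.

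By contrast, $O(\sqrt{bW}\,T)$ products suffice under the Tamm–Dancoff approximation (TDA) $B=0$. The extra logarithm is therefore caused by the coupling block.

The closest earlier lower bounds concern a single linear system. The bound $\sqrt\kappa\log(1/\eta)$ for positive definite systems is due to Nemirovsky and Yudin [7] in the deterministic case. Dereziński, Epperly, and Meyer [8] proved it for randomized algorithms, together with $\kappa\log(1/\eta)$ for indefinite systems and bounds for spectral sums; see also [9]. These randomized bounds use the block Krylov reduction of Chewi et al. [10], which compares the cost with the degree of a polynomial approximation. To our knowledge, no published lower bound for absorption spectra is superlinear in $R$ or in $L$.

Our basic idea is to hide $N\asymp WT$ linear systems in the positions of $N$ absorption peaks, all excited by a single vector $d$. Locating the peaks to a fraction of their spacing forces the systems to be solved to accuracy $N^{-c}$, which accounts for the logarithm. The systems could be solved side by side by a block method, so a bound on the polynomial degree alone would miss the factor $N$. The main difficulty is that their coefficient matrix depends on the frequency. We cancel this dependence up to an error $\exp(-c\sqrt{ab}/W)$, and this error produces the crossover in (2).

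Section 2 fixes the model and approximates the line shape. Section 3 derives the upper bounds from known techniques. Section 4 constructs the difficult matrices and proves the lower bounds.

## 2 Preliminaries

### 2.1 Optical absorption spectra

We recall two facts from [1, Sections 2 and 4]. Let $d_l=[d^{\mathsf T},d^{\mathsf H}]^{\mathsf T}$. The matrix $H$ is self-adjoint in the $\Omega$-inner product, and

$$
\langle\phi(H)d_l,d_l\rangle_\Omega=\sum_j\lambda_j\tau_j^2\,[\phi(\lambda_j)+\phi(-\lambda_j)] \tag{3}
$$

for every function $\phi$. We write $S=\sum_j\tau_j^2$ for the total oscillator strength.

If $A$, $B$, and $d$ are real, put $M=A+B$ and $K=A-B$. Then $aI\preceq\Omega\preceq bI$ holds exactly when the spectra of $K$ and $M$ lie in $[a,b]$. With $M^{-1}$-orthogonal eigenvectors $\xi_j$,

$$
K\xi_j=\lambda_j^2M^{-1}\xi_j,\qquad \tau_j^2=\frac{(d^{\mathsf T}\xi_j)^2}{\lambda_j\,\xi_j^{\mathsf T}M^{-1}\xi_j},\qquad \sum_j\lambda_j\tau_j^2=d^{\mathsf T}Md. \tag{4}
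$$

### 2.2 Computational model

An algorithm is given $n,d,a,b,W,\sigma,\eta$ and accesses $H$ only through *products* $u\mapsto(Au,B\overline u)$, with $u\in\mathbb C^n$ chosen adaptively. One step of [1, Algorithm 4] uses two products, as does a multiplication by $\Omega$. All other computation is free and exact. The algorithm must return a function $\tilde\epsilon$ with

$$
\int_0^W|\tilde\epsilon(\omega)-\epsilon_\sigma(\omega)|\,d\omega\le\eta S. \tag{5}
$$

Its cost is the largest number of products it uses, over all dimensions and all admissible inputs. A randomized algorithm must satisfy (5) with probability at least $2/3$ on each input.

In all proofs we choose units so that $W=1$. The letters $c$ and $C$, and the constants implied by $O(\cdot)$ and $\asymp$, are positive and absolute. They do not depend on $C_0$, which is fixed last.

### 2.3 Approximation of the line shape

Regard $\Psi(\lambda)=g_\sigma(\cdot-\lambda)-g_\sigma(\cdot+\lambda)$ as a function with values in $L^1(0,1)$.

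**Lemma 1.** *The function $\Psi$ can be approximated uniformly to within $\eta/4$, with coefficients in $L^1(0,1)$, by*

1. *a polynomial of degree at most $C\sqrt b\,T$ on $[0,b]$;*
2. *an odd polynomial of degree at most $CbT$ on $[-b,b]$;*
3. *a sum $\sum_{l=1}^kc_l\sin(2l\arctan\lambda)$ with $k\le CT$ on $\mathbb R$.*

*Proof.* By Favard's theorem [11, Chapter 7], a $2\pi$-periodic $C^j$ function $F$ lies within $\frac\pi2k^{-j}\sup\|F^{(j)}\|$ of a trigonometric polynomial of degree less than $k$. The error is a convolution of $F^{(j)}$ with a scalar kernel, so the theorem also holds for vector-valued $F$.

Take $j=\lceil L\rceil$. Let $F(\theta)$ be $\Psi(b\sin^2\theta)$, $\Psi(b\sin\theta)$, or $\Psi(\tan(\theta/2))$, and let $k_0$ be $\sqrt b\,T$, $bT$, or $T$, respectively. It suffices to show $\|F^{(j)}\|\le(Ck_0)^j$. Averaging the approximant over the symmetries of $F$ then gives the stated forms.

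For real $x$ and $|y|\le L/(2T)$, the ratio $|g_\sigma(x+\mathrm iy)|/g_\sigma(x)$ is at most $4$ for the Lorentzian and at most $e^{L/8}$ for the Gaussian. For the Lorentzian, $\Psi$ is also analytic and bounded on $|\lambda|\ge2$, including infinity. For the Gaussian, $\sigma^{-2}\ge400L$ gives

$$
\|\Psi(\lambda)\|\le\sigma^{-1}e^{-|\lambda|^2/(8\sigma^2)}\le|\lambda|^{-2L}\qquad\text{if } |\mathrm{Re}\,\lambda|\ge\max\{4,\,2|\mathrm{Im}\,\lambda|\}.
$$

Thus $\|\Psi\|\le e^L$ on these sectors and on the strip $|\mathrm{Im}\,\lambda|\le L/(2T)$. A disc of radius $cL/k_0$ about a real $\theta$ is mapped into their union in the first two cases, and in the third case when $|\tan(\theta/2)|\le8$. Cauchy's estimate then gives the required bound.

When $\lambda=\tan(\theta/2)$ satisfies $|\lambda|>8$, use a disc of radius $c$ for the Lorentzian and $c/|\lambda|$ for the Gaussian. Since $j\le2L\le T$, we obtain $\|F^{(j)}\|\le(Cj)^j\le(CT)^j$. In the Gaussian case all derivatives tend to zero at $\theta=\pi$, so $F$ is smooth there. ∎

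## 3 Upper bounds

### 3.1 Lanczos algorithms

**Theorem 1.** *Assume (1). The structure preserving Lanczos approximation [1, (29)] satisfies (5) after $O(bT)$ products. If $B=0$, the Hermitian Lanczos approximation [1, (13)] satisfies (5) after $O(\sqrt{bW}\,T)$ products.*

*Proof.* By (3), $k$ structure preserving steps produce the $k$-point Gauss rule for the measure with masses $\lambda_j\tau_j^2$ at $\lambda_j^2$. (After a breakdown the result is exact.) Hence the Ritz values $\theta_j$ and approximate strengths $\tilde\tau_j^2$ satisfy $\sum\tilde\tau_j^2p(\theta_j)=\sum\tau_j^2p(\lambda_j)$ for odd polynomials $p$ of degree less than $4k$. The Gauss rule underestimates the integral of $t^{-1/2}$, whose even derivatives are positive, so $\sum\tilde\tau_j^2\le S$. Now apply Lemma 1(2).

Under TDA the Gauss weights sum to $S$, and Lemma 1(1) applies in the same way. ∎

### 3.2 Inner–outer iteration

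**Theorem 2.** *Assume (1). There is a deterministic algorithm satisfying (5) with $O(\sqrt\kappa\,WT\log(WT/\eta))$ products.*

*Proof.* The system $(I-\mathrm iH)x=u$ is equivalent to $(\Omega+\mathrm iC_n)x=\mathrm iC_nu$, whose skew-Hermitian part is known. We solve it by a variant of the accelerated splitting of Chen and Wei [12]. With $h=\kappa^{-1/2}$ and $x_0=v_0=0$, iterate

$$
\begin{aligned}
y_t&=(1-h)x_t+hv_t,\\
\big((a/h+a)I+\mathrm iC_n\big)v_{t+1}&=\mathrm iC_nu+(a/h)v_t-(\Omega-aI)y_t,\\
x_{t+1}&=(1-h)x_t+hv_{t+1}.
\end{aligned}
$$

The errors, denoted by the same letters, obey this recurrence with $u=0$. Write $|x|^2=x^{\mathsf H}(\Omega-aI)x$. From $x_{t+1}-y_t=h(v_{t+1}-v_t)$ and $h^2b=a$ we get

$$
\begin{aligned}
|x_{t+1}|^2&\le(1-h)|x_t|^2+2h\,\mathrm{Re}\,v_{t+1}^{\mathsf H}(\Omega-aI)y_t+a\|v_{t+1}-v_t\|^2\\
&=(1-h)|x_t|^2+a\|v_t\|^2-a(1+2h)\|v_{t+1}\|^2.
\end{aligned}
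$$

Add $a\|x_{t+1}\|^2\le(1-h)a\|x_t\|^2+ha\|v_{t+1}\|^2$. It follows that $\|x_t\|_\Omega^2+a(1+h)\|v_t\|^2$ decreases by a factor of at least $1+h$ per step. Initially it is at most three times the squared $\Omega$-norm of the solution. Relative error $\delta$ in that norm therefore costs $O(\sqrt\kappa\log(1/\delta))$ products.

By Lemma 1(3), $\epsilon_\sigma$ is within $\eta S/4$ of $\sum_{l\le k}c_ls_l$, where $s_l=\sum_j\tau_j^2\sin(2l\arctan\lambda_j)$. Moreover $\|c_l\|\le C$, because these are Fourier coefficients of a bounded function. The matrix $U=2(I-\mathrm iH)^{-1}-I$ is $\Omega$-unitary. With $u_0=(I-\mathrm iH)^{-1}d_l$, identity (3) gives

$$
s_0=0,\qquad s_1=\|u_0\|_\Omega^2\le S,\qquad s_{l+1}=s_{l-1}+2\langle U^lu_0,u_0\rangle_\Omega .
$$

Thus $k$ solves of relative error $\delta\le1/k$ determine every $s_l$ to within $Ck^2\delta S$. Take $\delta=c\eta/k^3$. ∎

## 4 Lower bounds for full BSE

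Our examples are real. The matrix $M$ is diagonal and may be revealed to the algorithm, so only $K$ is unknown.

### 4.1 A determinant estimate

We first bound the number of directions in which $q$ multiplications by a symmetric matrix can approximate the function $f(t)=1/(1+t^2)$ of that matrix. The proof applies the classical Bernstein–Walsh argument to a determinant.

**Lemma 2.** *For $\nu\ge1$ and an integer $q\ge1$, there is a probability measure $\mu$, with positive masses $\mu_l$ at $q+3$ points $t_l\in[-\nu,\nu]$ and with $\int f\,d\mu\ge1/8$, that has the following property.*

*Let $X_0=\sum_lt_lP_l$, where the $P_l$ are real orthogonal projectors summing to $I$. Let the real matrix $F$ and vectors $v_1,\dots,v_q$ satisfy*

$$
\|F\|\le2,\qquad F^{\mathsf T}P_lF\succeq\tfrac14\mu_lI,\qquad v_i\in\operatorname{range}F+\operatorname{span}\{X_0v_j:j<i\}. \tag{6}
$$

*Let $P$ project orthogonally onto $\{v_1,\dots,v_q\}^\perp$, and let $G_0$ have orthonormal columns in $\operatorname{range}F$. Then, for $0<\delta<1/32$, the matrix $Pf(X_0)G_0$ has at most $q/(\nu\log\frac1{32\delta})$ singular values below $\delta$.*

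*Proof.* Substitute $t=\frac\nu2(z+z^{-1})$. Define $\rho\in(0,1)$ by $\rho^{-1}-\rho=2/\nu$, so that $\log(1/\rho)\le1/\nu$. The point $z_0=-\mathrm i\rho$ corresponds to $t=\mathrm i$. Let $\varpi$ be the image on $[-\nu,\nu]$ of the Poisson measure of $z_0$ on the unit circle. For the Blaschke product $\mathcal B(z)=(z^2+\rho^2)/(1+\rho^2z^2)$ we have

$$
\mathcal Bf=\frac{4\rho^2z^2}{\nu^2(1+\rho^2z^2)^2},\qquad |(\mathcal Bf)(z_0)|=\frac1{4+4\nu^{-2}}\ge\frac18 .
$$

In particular $\int f\,d\varpi\ge1/8$. Take the $(q+3)$-point Gauss rule for $f^2d\varpi$ and divide its weights by $f(t_l)^2$. The resulting measure $\mu$ agrees with $\varpi$ on $f^2$ times any polynomial of degree at most $2q+5$. This includes $1$ and $f$.

By (6), $V=[v_1,\dots,v_q]$ satisfies $V=FR_0+X_0VJ$ for some $R_0$ and some strictly upper triangular $J$. Hence $P_lV=P_lFR_0(I-t_lJ)^{-1}$.

Suppose that $p\ge1$ singular values are below $\delta$. Then there are a matrix $Q$ with $p$ orthonormal columns and a matrix $Y$ such that $\|f(X_0)FQ-VY\|_F^2\le4p\delta^2$. Put

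$$
\mathcal E(t)=f(t)I_p-Q^{\mathsf T}R_0(I-tJ)^{-1}Y.
$$

Splitting the norm over the $P_l$ and using (6) gives

$$
\int\|\mathcal E\|_F^2\,d\varpi=\int\|\mathcal E\|_F^2\,d\mu\le16p\delta^2 .
$$

Since $\det(I-tJ)=1$,

$$
\det\mathcal E(t)=\det\begin{bmatrix}I_q-tJ&Y\\ Q^{\mathsf T}R_0&f(t)I_p\end{bmatrix},
$$

which grows at most like $|t|^q$ at infinity. So $h(z)=z^q\mathcal B(z)^p\det\mathcal E$ is analytic on the closed unit disc, and $|h(z_0)|\ge\rho^q8^{-p}$. Subharmonicity of $|h|^{2/p}$ and the arithmetic–geometric mean inequality yield

$$
|h(z_0)|^{2/p}\le\frac1p\int\|\mathcal E\|_F^2\,d\varpi\le16\delta^2 .
$$

Therefore $\rho^q\le(32\delta)^p$, which proves the claim. ∎

### 4.2 A family of real BSH matrices

Assume for now that $a\le1/100$ and $ab\ge100$. Set

$$
\nu=\sqrt{\kappa/20},\qquad r=\lfloor\sqrt{ab}/10\rfloor,\qquad \zeta_j=\frac{ab}{j^2},\qquad p_j=\frac{(r!)^2}{2j^2(r-j)!\,(r+j)!}\quad(1\le j\le r).
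$$

Then $\zeta_j\ge100$ and $\sum p_j\le\pi^2/12<1$. Up to signs and a common factor, the $p_j$ are the central difference weights for a second derivative.

Fix integers $D\ge N\ge1$ and let $G=[e_1,\dots,e_N]\in\mathbb R^{D\times N}$. The unknown data are two real symmetric $D\times D$ matrices $X$ and $E$ with $\|X\|\le\nu$ and $\|E\|\le1/4$. Let $X_j=X$ for odd $j$ and $X_j=I$ for even $j$. For $\xi=(x,w_1,\dots,w_r)\in\mathbb R^{D(r+1)}$ define

$$
\begin{aligned}
\xi^{\mathsf T}K\xi&=4a\Big[x^{\mathsf T}(I+X^2+E)x+\sum_j\|w_j-\sqrt{p_j}\,X_jx\|^2\Big],\\
\xi^{\mathsf T}M^{-1}\xi&=4a\sum_{i\le N}m_ix_i^2+\ell(\xi),\qquad \ell(\xi)=\frac{\|x\|^2}b+4a\sum_j\frac{\|w_j\|^2}{\zeta_j},\\
d^{\mathsf T}\xi&=\sqrt{4a/N}\,\sum_{i\le N}x_i .
\end{aligned} \tag{7}
$$

The numbers $m_i\in[8,288]$ are chosen below.

These matrices are admissible. If $Z_0$ denotes the sum over $j$ in the first line of (7), then

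$$
\|\xi\|^2\le3(\|x\|^2+\|Xx\|^2)+2Z_0\le\xi^{\mathsf T}K\xi/a .
$$

Also $\xi^{\mathsf T}K\xi\le20a\nu^2\|\xi\|^2=b\|\xi\|^2$, and the diagonal entries of $M^{-1}$ lie in $[1/b,1/a]$. We shall further use

$$
\ell(\xi)\le\tfrac a{25}\|\xi\|^2\le\tfrac1{25}\,\xi^{\mathsf T}K\xi,\qquad d^{\mathsf T}Md\le\tfrac18 . \tag{8}
$$

We refer to the operation $v\mapsto(Xv,Ev)$ on a real vector as a *call*. Computing $K\xi$ takes two calls, one on $x$ and one on a linear combination of $Xx$ and the $w_j$. Hence four calls simulate one product with a complex vector.

For $0\le\zeta\le1/4$, eliminate the $w_j$ from $(K-\zeta M^{-1})/(4a)$. The Schur complement is

$$
\Sigma(\zeta)+E-\zeta G\operatorname{diag}(m_i)G^{\mathsf T},\qquad
\Sigma(\zeta)=I+X^2-\frac{\zeta}{4ab}I-\sum_j\frac{p_j\zeta}{\zeta_j-\zeta}X_j^2 .
$$

Thus $\Sigma(\zeta)=\alpha(\zeta)(I+X^2)+\beta(\zeta)I$, where

$$
\alpha(\zeta)=1-\sum_{j\text{ odd}}\frac{p_j\zeta}{\zeta_j-\zeta},\qquad
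\beta(\zeta)=-\frac\zeta{4ab}+\sum_j\frac{(-1)^{j-1}p_j\zeta}{\zeta_j-\zeta}=-\frac\zeta{4ab}\prod_{j=1}^r\frac\zeta{\zeta-\zeta_j}.
$$

The last identity is a partial fraction expansion, since

$$
\prod_{i\ne j}\frac{\zeta_j}{\zeta_j-\zeta_i}=\prod_{i\ne j}\frac{i^2}{i^2-j^2}=(-1)^{j-1}4j^2p_j .
$$

As $\zeta/(\zeta_j-\zeta)\le1/399$, we obtain

$$
0.99\le\alpha\le1,\qquad|\beta|\le e^{-5r},\qquad\Sigma\succeq0.99\,I. \tag{9}
$$

This is the purpose of the variables $w_j$. Up to a scalar factor and an exponentially small error, $\Sigma(\zeta)$ does not depend on the frequency.

Given $q$, take $\mu$ from Lemma 2 and set

$$
\gamma(\zeta)=\int\frac{d\mu(t)}{\alpha(\zeta)(1+t^2)+\beta(\zeta)},\qquad\chi(\lambda)=\lambda^2\gamma(\lambda^2).
$$

The denominator decreases in $\zeta$, and $|\alpha'|,|\beta'|\le C$. So $1/8\le\gamma\le9/8$ and $0\le\gamma'\le C$, which gives $1/24\le\chi'\le C$ on $[1/6,1/2]$. We complete the construction by choosing

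$$
\omega_i=\frac{N+i}{6N},\qquad m_i=\frac1{\chi(\omega_i)}\in[8,288]\qquad(1\le i\le N).
$$

### 4.3 Positions of the peaks

The low-lying excitations are controlled by the $N\times N$ matrix

$$
\Delta(\zeta)=\gamma(\zeta)I-G^{\mathsf T}(\Sigma(\zeta)+E)^{-1}G .
$$

We measure their displacement from the grid $\{\omega_i\}$ by

$$
\Phi=\sum_{\lambda_j\le1/2}\tau_j^2\sin(12\pi N\lambda_j).
$$

**Lemma 3.** *There is an absolute $s_0>0$ with the following property. Suppose that $\|\Delta(\zeta)\|\le s/N$ on $[0,1/4]$, where $0\le s\le s_0$. Then exactly $N$ of the $\lambda_j$ are below $5$. They lie in $[1/6,1/2]$ and satisfy $|\lambda_i-\omega_i|\le24s/N$ and $\tau_i^2\asymp1/N$. Moreover $S\le1$, and*

$$
\Phi=\sum_{i=1}^Nk_i\,\Delta_{ii}(\lambda_i^2)+O(s^2)\qquad\text{with } c\le k_i\le C .
$$

*Proof.* We may assume $s>0$, since the case $s=0$ follows by letting $s\to0$. On the subspace $G^{\mathsf T}x=0$, which has codimension $N$, the Rayleigh quotient of the pencil (4) is at least $25$ by (8). Hence at most $N$ of the $\lambda_j$ are below $5$.

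By the Schur complement formula, $\lambda\in[1/6,1/2]$ is an eigenvalue exactly when

$$
\operatorname{diag}\big(\chi(\omega_j)-\chi(\lambda)\big)u+\lambda^2\Delta(\lambda^2)u=0 \tag{10}
$$

for some $u\ne0$. The eigenvector then has $x_j=u_j/m_j$ for $j\le N$. At $\lambda=\omega_i\pm24s/N$, every $|\chi(\omega_j)-\chi(\lambda)|$ is at least $s/N$, which exceeds $\|\lambda^2\Delta\|$. The symmetric matrix in (10) therefore has different inertia at these two points, and it is singular at some $\lambda_i$ between them.

Let $u$ be a unit null vector at $\lambda_i$. For $j\ne i$, row $j$ of (10) gives $|u_j|\le CN|(\Delta u)_j|/|i-j|$. By the Cauchy–Schwarz inequality, $\sum_{j\ne i}|u_j|\le Cs$. It follows that $(d^{\mathsf T}\xi)^2\asymp a/N$. By (8), $\ell(\xi)\le\xi^{\mathsf T}M^{-1}\xi/100$, so $\xi^{\mathsf T}M^{-1}\xi\asymp a$. Now (4) yields $\tau_i^2\asymp1/N$ and $S\le6\,d^{\mathsf T}Md\le1$.

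Row $i$ of (10) gives

$$
\chi(\lambda_i)-\chi(\omega_i)=\lambda_i^2\Delta_{ii}(\lambda_i^2)+O(s^2/N).
$$

Also $\sin(12\pi N\lambda_i)=12\pi N(\lambda_i-\omega_i)+O(s^2)$. The formula for $\Phi$ follows from the mean value theorem. ∎

We next move the peaks by a perturbation that vanishes on prescribed vectors. Let $P$ be an orthogonal projector such that $Z=Pf(X)G$ has at least $N/2$ singular values $\varsigma_i\ge\delta$. With the corresponding left singular vectors $y_i$, define

$$
E_1=\frac1N\sum_{\varsigma_i\ge\delta}\varsigma_i^{-2}y_iy_i^{\mathsf T}.
$$

Then

$$
E_1=PE_1P,\qquad \frac1N\le\|E_1\|\le\frac1{N\delta^2},\qquad Z^{\mathsf T}E_1Z=\frac1N\Pi, \tag{11}
$$

where $\Pi$ is an orthogonal projector of rank at least $N/2$. For fixed $X$ we write $\Phi=\Phi(E)$.

**Lemma 4.** *There are absolute constants $c_1$ and $C_1\ge7$ with the following property. Suppose that*

$$
r\ge C_1,\qquad\delta\ge e^{-r},\qquad0<s\le c_1\min\{1,N\delta^4\},\qquad0\le\varepsilon\le c_1s/N .
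$$

*Suppose also that $\|\Delta\|\le\varepsilon$ on $[0,1/4]$ when $E=0$, and let $E_0$ be symmetric with $\|E_0\|\le\varepsilon$. Then for all $|s'|\le s$ the matrix $E=E_0+s'E_1$ is admissible and Lemma 3 applies to it. Furthermore,*

$$
\Phi(E_0+sE_1)-\Phi(E_0)\ge cs .
$$

*Proof.* By (11), $\|E\|\le2c_1\le1/4$. By (9),

$$
\Sigma^{-1}=\alpha^{-1}f(X)+O(e^{-5r}),\qquad \Sigma^{-1}-(\Sigma+E)^{-1}=\Sigma^{-1}E\Sigma^{-1}+O(\|E\|^2).
$$

Using (11) again,

$$
\Delta(\zeta)=\frac{s'\,\Pi}{N\alpha(\zeta)^2}+O\Big(\varepsilon+\frac{se^{-5r}}{N\delta^2}+\frac{s^2}{N^2\delta^4}\Big)=\frac{s'\,\Pi}{N\alpha(\zeta)^2}+O\Big((c_1+e^{-3C_1})\frac sN\Big).
$$

So $\|\Delta\|\le Cs/N$ and Lemma 3 applies. The diagonal entries of $\Pi$ are nonnegative and sum to at least $N/2$. Hence $\Phi(E_0+sE_1)\ge cs-C(c_1+e^{-3C_1})s$, whereas $|\Phi(E_0)|\le C(c_1+e^{-3C_1})s$. Choose $c_1$ small and $C_1$ large. ∎

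### 4.4 Removing the broadening

The following lemma shows that the spectrum on the window determines $\Phi$, despite the tails of higher excitations.

**Lemma 5.** *There is an absolute $\vartheta\in(0,1]$ with the following property. Let $\mathfrak m$ be an odd signed measure of total variation at most $4$ with no mass in $1/2<|\lambda|<5$. If $\|g_\sigma*\mathfrak m\|_{L^1(0,1)}\le2\eta$, then*

$$
\Big|\int_{|\lambda|\le1/2}\sin(t\lambda)\,d\mathfrak m(\lambda)\Big|\le C\eta^{\vartheta/2}\qquad(0\le t\le\vartheta T/2).
$$

*Proof.* Write $u=g_\sigma*\mathfrak m=u_0+u_1$, where $u_0$ comes from $|\lambda|\le1/2$ and $u_1$ from $|\lambda|\ge5$. We claim that

$$
\|u_0\|_{L^1(\mathbb R\setminus[-1,1])}+\|u_1\|_{L^1(-1,1)}\le C\eta^\vartheta. \tag{12}
$$

For the Gaussian, both terms are at most $Ce^{-1/(8\sigma^2)}\le C\eta$ by (1).

For the Lorentzian, $\sigma\le1/20$. So $u_0$ is analytic with $|u_0(z)|\le C|z|^{-2}$ on $|z|\ge0.6$, and $u_1$ is analytic with $|u_1|\le C$ on $|z|\le4$. Thus $|u'|\le C$ on $[0.7,1]$, and the hypothesis gives $|u|\le C\sqrt\eta$ there. Apply the two-constants theorem [13, Section 4.3] in the annulus $0.6<|z|<4$ slit along $[0.7,1]$. It gives $|u|\le C\eta^\vartheta$ on the circles $|z|=0.8$ and $|z|=2$, where $2\vartheta$ is a lower bound for the harmonic measure of the slit on these circles. The Cauchy integrals of $u$ over the two circles recover $u_0$ and $u_1$, so both are $O(\eta^\vartheta)$ on $|z|=1$. The maximum principle, for $z^2u_0$ outside and $u_1$ inside the unit circle, proves (12).

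Since $u$ is odd, (12) and the hypothesis imply $\|u_0\|_{L^1(\mathbb R)}\le C\eta^\vartheta$. The integral of $u_0(\omega)\sin(t\omega)$ equals the integral in the statement multiplied by $e^{-\sigma t}$ or $e^{-\sigma^2t^2/2}$. For $t\le\vartheta T/2$ this factor is at least $\eta^{\vartheta/2}$. ∎

From now on we take

$$
N=\lfloor\vartheta T/(24\pi)\rfloor\asymp T .
$$

Suppose that one function satisfies (5) for two instances covered by Lemma 3. Applying Lemma 5 to the difference of their odd spectral measures gives

$$
|\Phi-\Phi'|\le C\eta^{\vartheta/2}. \tag{13}
$$

### 4.5 Deterministic algorithms

**Theorem 3.** *Assume (1). Every deterministic algorithm satisfying (5) has cost at least $cQ_*$. This holds already for real BSH matrices of dimension polynomial in $bT$.*

*Proof.* Replace $a$ by $\max\{a,100(C_1+1)^2/b\}$. This can only shrink the class of inputs. It changes $Q_*$ by at most a constant factor, because $\sqrt\kappa\asymp b$ after any actual replacement. Now $r\ge C_1$, and $a\le1/100$ when $C_0$ is large. Set

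$$
s=\eta^{\vartheta/4},\qquad\delta=\max\{e^{-r},(s/N)^{1/8}\},\qquad q=\big\lfloor\tfrac14N\nu\log(1/\delta)\big\rfloor .
$$

Since $\nu r\asymp b$ and $\log(N/s)\asymp\log(T/\eta)$, we have $q\asymp Q_*$. Also $\delta\le32^{-2}$, so the bound in Lemma 2 is at most $N/2$. Suppose that an algorithm uses at most $q/4$ products. On the family (7) it can be simulated with exactly $q$ calls, padding if necessary.

We answer these calls with a resisting oracle in the manner of [7]. Let $D=(q+3)(N+q)$ and

$$
X_0=\operatorname{diag}(t_l)\otimes I_{N+q},\qquad F=[\sqrt{\mu_1},\dots,\sqrt{\mu_{q+3}}]^{\mathsf T}\otimes I_{N+q}.
$$

Let $G_0$ consist of the first $N$ columns of $F$. We build an isometry $O$ on a growing subspace $\mathcal U$, starting from $OG_0=G$.

Let $x$ be the vector of the $i$th call. Column $N+i$ of $F$ lies in a tensor component that has not been used, so it is orthogonal to $\mathcal U$. Adjoin it to $\mathcal U$, and choose its image so that $O$ remains isometric and $x\in O\mathcal U$. Put $v_i=O^{-1}x$. Adjoin $X_0v_i$ to $\mathcal U$, extend $O$ isometrically, and answer $(OX_0v_i,0)$.

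After the last call, extend $O$ to an orthogonal matrix and set $X=OX_0O^{\mathsf T}$. All answers are consistent with this $X$ and $E=0$. For this instance $\Delta=0$, because $G^{\mathsf T}\phi(X)G=(\int\phi\,d\mu)I$ for every $\phi$.

Conditions (6) hold. If $P$ projects onto the orthogonal complement of the called vectors, Lemma 2 shows that $Pf(X)G$ has at least $N/2$ singular values that are at least $\delta$. By (11), the instance $E=sE_1$ gives the same answers, and hence the same output. Since $s/(N\delta^4)\le\sqrt s$, Lemma 4 applies with $\varepsilon=0$ and $E_0=0$. Together with (13) it gives

$$
cs\le\Phi(sE_1)-\Phi(0)\le C\eta^{\vartheta/2}=Cs^2 .
$$

This is impossible when $C_0$ is large. ∎

We remark that Theorem 3 also holds when (5) is replaced by the requirement that the $L^2(0,W)$ angle used in [1, (48)] be at most $\eta$. By Lemma 3 and $N\ge c/\sigma$, the two spectra in the proof are bounded by $C$ on $[0,1]$ and have integral at least $c$. If their angle is at most $2\eta$, the perturbed spectrum is therefore within $C\eta$ of a bounded multiple of the unperturbed one. Since $\Phi(0)=0$, Lemma 5 gives the same contradiction.

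### 4.6 Randomized algorithms

For a randomized algorithm the instance must be drawn in advance. We combine the lazy sampling of a Haar matrix, as in [10], with the fact that the unobserved part of a Gaussian matrix remains Gaussian, as in [14].

**Theorem 4.** *Assume (1) and $\eta\le(bT)^{-C_0}$. Then every randomized algorithm has cost at least $cQ_*$.*

*Proof.* Adjust $a$ as in Theorem 3 and set

$$
\delta=\max\{e^{-r},\eta^{\vartheta/400}\},\quad q=\big\lfloor\tfrac14N\nu\log(1/\delta)\big\rfloor,\quad\Lambda=bT/\delta,\quad s=\Lambda^{-5},\quad\varepsilon=\Lambda^{-7}.
$$

Since $\log(T/\eta)\asymp L$, we again have $q\asymp Q_*$. For large $C_0$ we also have $\delta\le32^{-2}$, $\max\{N,q\}\le\Lambda$, and $\Lambda\le\eta^{-\vartheta/200}$. The displayed conditions of Lemma 4 are satisfied.

*The distribution.* Let $D_0=\lceil\Lambda^{20}\rceil$. Give $X_0$ the eigenvalue $t_l$ with multiplicity $D_l=\lceil\mu_lD_0^2\rceil+D_0$, and put $D=\sum_{l\ge1}D_l$. Let $X=OX_0O^{\mathsf T}$ with $O$ Haar orthogonal. Independently, let $E$ be $\varepsilon/(10D)$ times a standard Gaussian element of the symmetric matrices with the Frobenius inner product. By Markov's inequality, $\|E\|_F\le\varepsilon$ with probability at least $0.99$. After fixing the random seed, it suffices to show that a deterministic algorithm making $q$ calls succeeds with probability less than $1/2$.

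*The matrix $X$.* Let $F\in\mathbb R^{D\times(N+q)}$ have independent $\mathcal N(0,1/D)$ entries. We reveal $O$ during the run on a growing subspace $\mathcal U$. Start from $OG_0=G$, where $G_0$ is the polar factor of the first $N$ columns of $F$.

If the $i$th called vector $x$ has a component orthogonal to $O\mathcal U$, the normalized preimage of that component is conditionally uniform on the unit sphere of $\mathcal U^\perp$. Generate it by projecting column $N+i$ of $F$ onto $\mathcal U^\perp$ and normalizing. Then put $v_i=O^{\mathsf T}x$ and reveal $OX_0v_i$. This samples $O$ correctly and ensures the span condition in (6).

We have

$$
\mathbb E\,\big\|(D/D_l)F^{\mathsf T}P_lF-I\big\|_F^2\le2(N+q)^2/D_l\le8\Lambda^{-18}.
$$

So with probability at least $0.99$, all $q+3$ of these norms are at most $\Lambda^{-8}$. Moreover $D_l/D\ge\mu_l/2$ and $\sum_l|D_l/D-\mu_l|\le C\Lambda^{-19}$. On this event (6) holds, and $\sum_l\|G_0^{\mathsf T}P_lG_0-\mu_lI\|\le C\Lambda^{-8}$.

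Consequently, with probability at least $0.99$, the matrix $E_1$ of (11) exists for the projector $P$ determined by the calls, and $\|\Delta\|\le\varepsilon$ when $E$ is replaced by zero. Both properties depend only on $X$ and the transcript. Suppose that they hold.

*The matrix $E$.* Write $E=E_0+s'E_1$, with $E_0$ orthogonal to $E_1$ in the Frobenius inner product. The calls observe only linear functionals of $E$ that vanish on matrices of the form $PYP$. Conditioned on $X$, the transcript, and $E_0$, the output is therefore fixed, while $s'$ is Gaussian with standard deviation

$$
\frac{\varepsilon}{10D\|E_1\|_F}\ge\frac{\varepsilon\delta^2}{10D}\ge\Lambda^{-50}.
$$

If $\|E\|_F\le\varepsilon$, then $\|E_0\|\le\varepsilon$ and $|s'|\le N\varepsilon\le s$.

Assume $\|E_0\|\le\varepsilon$, and consider $\varphi(s')=\Phi(E_0+s'E_1)$ on $[-s,s]$. Let $\psi(\zeta)$ be $\zeta^{-1/2}\sin(12\pi N\sqrt\zeta)$ times a fixed smooth cutoff that equals $1$ on $[1/36,1/4]$ and is supported in $(1/100,1)$. By (4) and Lemma 3,

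$$
\varphi=d^{\mathsf T}M^{1/2}\,\psi(M^{1/2}KM^{1/2})\,M^{1/2}d .
$$

The matrix $M^{1/2}KM^{1/2}$ is affine in $s'$, with derivative of norm at most $b\delta^{-2}$. Also $\int t^2|\hat\psi(t)|\,dt\le C\|\psi\|_{C^4}\le CN^4$. Fourier inversion and Duhamel's formula therefore give $|\varphi''|\le C\Lambda^4$.

By Lemma 4, $\varphi'\ge c$ at some point of $[0,s]$. Since $s=\Lambda^{-5}$, we get $\varphi'\ge c/2$ throughout $[-s,s]$. By (13), the values $s'\in[-s,s]$ for which the output is correct lie in an interval of length $C\eta^{\vartheta/2}$. The success probability is thus at most

$$
0.02+C\eta^{\vartheta/2}\Lambda^{50}\le0.02+C\eta^{\vartheta/4}<\tfrac12 . \qquad∎
$$

## 5 Concluding remarks

Under (1), Theorems 1–3 identify (2) as the optimal order of the deterministic cost of a full BSE absorption spectrum. The order $bT$ of the structure preserving Lanczos algorithm can be reduced by a factor of order

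$$
\max\Big\{1,\ \frac{\sqrt{ab}}{W\log(WT/\eta)}\Big\},
$$

and by no more. The lower bound places no restriction on memory, on the choice of subspace, or on the quadrature rule.

The results concern the worst case in exact arithmetic, and we have not optimized the constants. They do not limit methods that use further information about $A$ and $B$, such as a good preconditioner. Theorem 4 requires a polynomially small tolerance. Whether randomization can remove the factor $\log R$ at a fixed tolerance remains open.
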